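\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}

\newtheorem{proposition}{Proposition}

\title{Tight Limits on Stable and Monotonic Cooperation\\in Content Production and Sharing\\among Heterogeneous Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peers that produce content for one another over a peer-to-peer (P2P) network create a surplus, which a cooperative scheme has to divide. In the model of Park and van der Schaar, an equal split among identical peers pays every coalition at least what it can earn alone, and no peer loses when others arrive. We determine how much of this survives among heterogeneous peers, assuming a completely connected network, concave benefits, linear costs, and side payments. We prove that
1) a division rule that secures a fraction $\alpha$ of the surplus to its recipients against all later arrivals, and pays each coalition a fraction $\beta$ of its own surplus, exists in every such network if and only if $\alpha \leq 1/2$ and $\alpha + \beta \leq 1$;
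2) $\alpha = \beta = 1$ is attainable whenever peers have the same upload cost;
3) the coalitional game, whose convexity had been expected to persist, is convex when only benefits differ but need not be when costs differ; and
4) the Shapley value can leave almost nothing to a coalition that can create almost the entire surplus, and its worst-case $\beta$ with $N$ peers lies between $1/N$ and $O((\log N)^2/N)$.
\end{abstract}

\begin{IEEEkeywords}
Coalitional games, core, network economics, peer-to-peer networks, population monotonicity, Shapley value.
\end{IEEEkeywords}

\section{Introduction}

Content that one user has produced can be copied to many others, and a peer-to-peer (P2P) network lets its members spread the cost of production among themselves. A cooperative scheme that divides the resulting surplus faces two demands. It should be \emph{stable}, so that no group of peers prefers to run a network of its own. Because membership changes over time, it should also be \emph{monotonic}, so that no peer has a reason to turn newcomers away.

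Park and van der Schaar \cite{park} introduce the content production and sharing (CPS) game and show that, for identical peers, the associated coalitional game is convex. In a convex game the Shapley value is both stable \cite{shapley} and monotonic \cite{sprumont}. The concluding section of \cite{park} states without proof that convexity carries over to peers with different utility functions, and asks how the other results change. The question matters because real peers differ, particularly in what it costs them to upload. In later work \cite{park2}, the same authors support efficient allocations among heterogeneous peers by link-dependent prices.

Related questions have been studied in several settings. For public goods, \cite{foley} shows that Lindahl prices lead to the core, and \cite{champsaur} obtains convexity when there is a single good. For peer-assisted services, \cite{misra} finds the Shapley value stable with one content provider and concave costs, while \cite{cho} shows that it can leave the core with several providers. Population monotonic allocation schemes are introduced in \cite{sprumont} and studied further in \cite{moulin}, and \cite{blier} has recently given sufficient conditions for them in risk pools. When an exact scheme does not exist, one can ask what fraction of the total can be shared monotonically. \cite{pal} constructs such approximate schemes, and \cite{immorlica} proves limits on them, for facility location and other combinatorial games. To our knowledge, no bound of this kind is known for the CPS game.

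In this paper, we find the exact trade-off between stability and monotonicity in the CPS game with heterogeneous peers. We keep the completely connected network, concave benefits, and linear costs of \cite{park}, and we allow side payments. Each property is measured by a number between 0 and 1, denoted by $\alpha$ for monotonicity and $\beta$ for stability. Identical peers attain $\alpha = \beta = 1$. Our main result is that the pairs attainable in every heterogeneous network are precisely those with
\begin{align*}
\alpha \leq 1/2 \quad \textrm{and} \quad \alpha + \beta \leq 1.
\end{align*}
Thus a designer who insists on the core may be able to secure almost none of the surplus against new arrivals. A designer who does not insist on it can ensure that no peer ever loses more than half of its share, and one half is best possible. We also show that the Shapley value can be as unstable as in any nonnegative game whose subgames have nonempty cores, up to a factor of order $(\log N)^2$. As Table I indicates, both failures require differences in upload costs.

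\begin{table}
\caption{Guarantees that hold for all networks in a class.}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Peers may differ in & Convexity & Attainable $(\alpha,\beta)$ & Stability of the Shapley value & Prop. \\
\hline \hline
Benefits only & Yes & $(1,1)$ & $1$ & 3 \\
\hline
All but upload costs & No & $(1,1)$ & At least $1/2$ & 3, 5, 8 \\
\hline
All parameters & No & $\alpha \leq 1/2$, $\alpha+\beta \leq 1$ & Between $1/N$ and $O((\log N)^2/N)$ & 5, 7, 8, 10 \\
\hline
\end{tabular}
\end{table}

The obstacle comes from a feature that \cite{park} emphasizes, namely that produced and downloaded content are substitutes. A peer that gains access to cheap downloads stops producing for itself, and the peers that relied on its production lose their supply. Our examples make this crowding out as harmful as possible. Our positive result removes it by letting each peer use its demand twice, which at most doubles the surplus. Running an ascending process on a modified instance and then scaling the shares is in the spirit of \cite{pal}, and the averaging step in our impossibility proof follows \cite{immorlica}.

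Section II sets up the model. Section III studies the core and convexity and introduces the relaxed game. Section IV constructs division rules, and Section V shows that they cannot be improved. Section VI treats the Shapley value. Section VII works through an example, and Section VIII concludes. Appendix A adapts our examples to the smoothness assumptions of \cite{park}, and Appendix B contains the proofs not given in the text.

\section{Model}

Let $\mathcal{N}$ be a set of $N$ completely connected peers. Peer $i$ produces $x_i \geq 0$, shares $y_i \in [0,x_i]$, and downloads $z_{ij} \in [0,y_j]$ from each peer $j \neq i$. Its download and upload volumes are $d_i \triangleq \sum_{j \neq i} z_{ij}$ and $u_i \triangleq \sum_{j \neq i} z_{ji}$, and its utility is
\begin{align*}
f_i(x_i + d_i) - \kappa_i x_i - \delta_i d_i - \sigma_i u_i.
\end{align*}
The marginal costs of production, download, and upload are positive and satisfy $\kappa_i > \delta_i + \sigma_i$. The benefit function $f_i$ is continuous, concave, and nondecreasing, $f_i(0) = 0$, and the right derivative $f_i'$ tends to zero at infinity. We call any such specification a \emph{network}. We write $[a]^+ \triangleq \max\{a,0\}$ and $f_i^*(\lambda) \triangleq \sup_{c \geq 0} \{f_i(c) - \lambda c\}$.

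In \cite{park}, peers are identical, and the benefit function is in addition twice continuously differentiable with $f_i' > 0$, $f_i'' < 0$, and $\kappa_i < f_i'(0) < \infty$. We call such a benefit function \emph{regular}. Our positive results do not need regularity, and our negative results remain true under it.

For a coalition $S \subseteq \mathcal{N}$, let $v(S)$ be the largest total utility that its members can obtain by themselves. In computing it we may take $y_i = x_i$. A peer on its own obtains $f_i^*(\kappa_i)$, so the \emph{surplus} of $S$ is
\begin{align*}
w(S) \triangleq v(S) - \sum_{i \in S} f_i^*(\kappa_i).
\end{align*}
The function $w$ is nonnegative and nondecreasing in $S$. The game is \emph{convex} if $w(S) + w(T) \leq w(S \cup T) + w(S \cap T)$ for all $S$ and $T$, or equivalently if $v$ satisfies the same inequalities.

A \emph{division rule} $\psi$ specifies, for each set $S$ of peers that may be present, shares $\psi_i(S) \geq 0$ with $\sum_{i \in S} \psi_i(S) = w(S)$. The shares are realized by an efficient allocation together with side payments. For $\alpha, \beta \in [0,1]$, we say that $\psi$ is \emph{$\beta$-stable} if
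\begin{align} \label{eq:stable}
\min_{T \supseteq S} \sum_{i \in S} \psi_i(T) \geq \beta w(S) \quad \textrm{for all } S,
\end{align}
and \emph{$\alpha$-monotonic} if
\begin{align} \label{eq:mono}
\sum_{i \in S} \min_{T \supseteq S} \psi_i(T) \geq \alpha w(S) \quad \textrm{for all } S.
\end{align}
The quantity $\underline{\psi}_i(S) \triangleq \min_{T \supseteq S} \psi_i(T)$ is the \emph{secured share} of peer $i$, the amount that it keeps no matter who joins $S$. A rule is 1-stable exactly when it always selects from the core. It is 1-monotonic exactly when no share ever decreases, that is, when it is a population monotonic allocation scheme \cite{sprumont}. Comparing \eqref{eq:stable} with \eqref{eq:mono} shows that an $\alpha$-monotonic rule is $\alpha$-stable.

\section{Coalitional Analysis}

We begin by showing that stability alone can always be achieved. Call a vector of prices $(\lambda_i)_{i \in S} \geq 0$ \emph{feasible} for $S$ if
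\begin{align} \label{eq:feas}
\lambda_j + \sum_{i \in S \setminus \{j\}} [\lambda_i - \delta_i - \sigma_j]^+ \leq \kappa_j \quad \textrm{for all } j \in S.
\end{align}
We refer to \eqref{eq:feas} as the constraint of peer $j$. It says that a unit produced by $j$ is worth no more than it costs when each peer $i$ values content at $\lambda_i$. The next result is the standard duality argument of \cite{foley} and \cite{owen}, and its prices play the role of those in \cite{park2}.

\begin{proposition} \label{prop:dual}
For every $S$, $v(S)$ is the minimum of $\sum_{i \in S} f_i^*(\lambda_i)$ over prices feasible for $S$. If $\lambda(S)$ denotes a minimizer, then $\xi_i(S) \triangleq f_i^*(\lambda_i(S)) - f_i^*(\kappa_i)$ is a 1-stable division rule.
\end{proposition}

\begin{IEEEproof}
Write the benefit of peer $i$ as $f_i(c_i)$ with $c_i \geq 0$, and attach a multiplier $\lambda_i$ to the constraint $c_i \leq x_i + d_i$. The problem is concave, its value is at most $\sum_i f_i^*(\delta_i) < \infty$, and these constraints can hold strictly. Hence strong duality holds and the dual minimum is attained. Maximizing the Lagrangian over $c_i \geq 0$ and $z_{ij} \in [0,x_j]$ gives
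\begin{align*}
\sum_{i \in S} f_i^*(\lambda_i) + \sum_{j \in S} x_j \Big( \lambda_j + \sum_{i \in S \setminus \{j\}} [\lambda_i - \delta_i - \sigma_j]^+ - \kappa_j \Big).
\end{align*}
The supremum over $\mathbf{x} \geq 0$ equals the first sum if \eqref{eq:feas} holds and is infinite otherwise. This proves the first claim. Prices feasible for $T$ remain feasible for $S \subseteq T$, so $\sum_{i \in S} \xi_i(T) \geq w(S)$, with equality when $S = T$. Singletons give $\xi_i(T) \geq 0$.
\end{IEEEproof}

To study monotonicity, we describe each peer by a demand function. For $p > -\delta_i$, let $D_i(p)$ be the length of the interval
\begin{align*}
\{ c > 0 : \min\{f_i'(c), \kappa_i\} > \delta_i + p \}.
\end{align*}
This is the amount that peer $i$ would download if it had to pay $p$ per unit to the uploader. The function $D_i$ is finite and nonincreasing, and it vanishes for $p \geq \kappa_i - \delta_i$. A \emph{plan} for $S$ is a production vector $\mathbf{x} \geq 0$ that vanishes outside $S$. Its supply function $Y(p) \triangleq \sum_{j : \sigma_j \leq p} x_j$ is the amount of content available at an upload cost of at most $p$. Define
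\begin{align*}
B_S(p,y) \triangleq \sum_{i \in S} \min\{D_i(p), y\}, \qquad
C_i(x) \triangleq \kappa_i x - \int_{-\delta_i}^{\sigma_i} \min\{D_i(p), x\} \, dp.
\end{align*}
The function $C_i$ is convex, $C_i(0) = 0$, and its slope is at least $\kappa_i - \delta_i - \sigma_i > 0$. The \emph{relaxed surplus} of $S$ is the following maximum over plans for $S$:
\begin{align} \label{eq:relax}
\tilde{w}(S) \triangleq \max_{\mathbf{x}} \Big\{ \int_0^{\infty} B_S(p, Y(p)) \, dp - \sum_{i \in S} C_i(x_i) \Big\}.
\end{align}

\begin{proposition} \label{prop:relax}
(i) The surplus $w(S)$ is the maximum, over plans for $S$, of
\begin{align} \label{eq:rep}
\sum_{i \in S} \Big[ \int_{-\delta_i}^{\sigma_i} \min\{D_i(p), x_i + Y(p)\} \, dp + \int_{\sigma_i}^{\infty} \min\{D_i(p), Y(p)\} \, dp - \kappa_i x_i \Big].
\end{align}
(ii) We have $w(S) \leq \tilde{w}(S) \leq 2 w(S)$. If the members of $S$ have the same upload cost, then $\tilde{w}(S) = w(S)$.
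\end{proposition}

The first integral in \eqref{eq:rep} contains the crowding out. There the production of peer $i$ competes for the demand $D_i(p)$ with the content of cheaper uploaders. The relaxation replaces the integrand by $\min\{D_i(p), x_i\} + \min\{D_i(p), Y(p)\}$, so that they no longer compete.

When all upload costs equal $\sigma$, only the total production $X \triangleq \sum_i x_i$ matters to downloaders. With $G_i(X) \triangleq \int_{\sigma}^{\infty} \min\{D_i(p), X\} \, dp$, which is concave and nondecreasing, Proposition \ref{prop:relax} gives
\begin{align} \label{eq:common}
w(S) = \max_{\mathbf{x}} \sum_{i \in S} [ G_i(X) - C_i(x_i) ].
\end{align}
We can now examine the statement on convexity in \cite{park}. Part (i) below reduces to the known case of one public good \cite{champsaur}, \cite{topkis}.

\begin{proposition} \label{prop:convex}
(i) If peers differ only in their benefit functions, then the game is convex.\\
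(ii) There is a network of three peers, differing only in their production costs, whose game is not convex.
\end{proposition}

\begin{IEEEproof}
(i) We have $C_i(x) \geq (\kappa - \delta - \sigma)x$, with equality for $x \leq D_i(\sigma)$, and $G_i$ is constant beyond $D_i(\sigma)$. It is therefore optimal in \eqref{eq:common} to let a peer with the largest $D_i(\sigma)$ produce everything, and $w(S) = \max_{X \geq 0} \{ \sum_{i \in S} G_i(X) - (\kappa - \delta - \sigma) X \}$. For any function $\Phi$ and any nondecreasing functions $H_1, H_2$ on $\mathbb{R}_+$,
\begin{align} \label{eq:super}
\sup (\Phi + H_1) + \sup (\Phi + H_2) \leq \sup (\Phi + H_1 + H_2) + \sup \Phi.
\end{align}
To see this, take any two arguments on the left, and use the larger in the first term on the right and the smaller in the second. Convexity follows by choosing $\Phi(X) = \sum_{i \in S \cap T} G_i(X) - (\kappa - \delta - \sigma)X$, $H_1 = \sum_{i \in S \setminus T} G_i$, and $H_2 = \sum_{i \in T \setminus S} G_i$.

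(ii) Let $f_i(c) = 4 \min\{c,1\}$, $\delta_i = \sigma_i = 1$, and $(\kappa_1, \kappa_2, \kappa_3) = (3,3,4)$. Then $v(\{3\}) = 0$. Sharing one unit gives $v(\{1,3\}) = v(\{2,3\}) \geq 3$. The feasible prices $\lambda_i = 7/3$ give $v(\{1,2,3\}) \leq 5 < 3 + 3$.
\end{IEEEproof}

\section{Monotonic Division Rules}

Although the relaxed game need not be convex either, its surplus can be divided monotonically. We place a cap $t$ on what any peer is willing to pay an uploader, and raise the cap from zero. Let
\begin{align*}
F_S(t, \mathbf{x}) \triangleq \int_0^{t} B_S(p, Y(p)) \, dp - \sum_{i \in S} C_i(x_i),
\end{align*}
and let $X_S(t)$ be the largest total production among the plans for $S$ that maximize $F_S(t, \cdot)$. The function $F_S$ is continuous. Its integral term is bounded and each $C_i$ grows at least linearly, so all maximizers lie in a compact set independent of $t$. Hence $X_S$ is well defined and upper semicontinuous. As the cap rises, we credit each peer at a rate equal to the part of its demand that is met:
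\begin{align} \label{eq:pi}
\pi_i(S) \triangleq \int_0^{\infty} \min\{D_i(t), X_S(t)\} \, dt.
\end{align}

\begin{proposition} \label{prop:pi}
(i) $\sum_{i \in S} \pi_i(S) = \tilde{w}(S)$ for all $S$.\\
(ii) $\pi_i(S) \leq \pi_i(T)$ whenever $i \in S \subseteq T$.
\end{proposition}

\begin{IEEEproof}
(i) We use the envelope argument of \cite{milgrom}. Let $W(t) \triangleq \max_{\mathbf{x}} F_S(t, \mathbf{x})$. Then $W$ is Lipschitz with constant $\sum_{i \in S} D_i(0)$, $W(0) = 0$, and $W(t) = \tilde{w}(S)$ for large $t$. At almost every $t > 0$, $W$ is differentiable and every $D_i$ is continuous. Fix such a $t$ and a maximizer $\mathbf{x}$ with total $X_S(t)$. Since $C_j$ is strictly increasing, $x_j = 0$ whenever $\sigma_j \geq t$. Thus $Y(p) = X_S(t)$ for all $p$ near $t$. The function $F_S(\cdot, \mathbf{x})$ lies below $W$ and touches it at $t$, so $W'(t) = B_S(t, X_S(t))$. Integrating over $t$ proves (i).

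(ii) It suffices to show that $X_S(t) \leq X_T(t)$ for every $t$. Suppose not. Let $\mathbf{x}$ and $\mathbf{x}'$ be maximizers for $S$ and $T$ with totals $X_S(t) > X_T(t)$ and supply functions $Y$ and $Y'$. Number the peers so that $\sigma_1 \leq \cdots \leq \sigma_N$, and let $j$ be the smallest index such that
\begin{align*}
\sum_{i \leq l} (x_i - x_i') > 0 \quad \textrm{for all } l \geq j.
\end{align*}
The sum for $l = j - 1$ is not positive. Hence $x_j > x_j'$, and in particular $j \in S$. For small $\epsilon > 0$, we have $x_j' + \epsilon \leq x_j$ and $Y'(p) + \epsilon \leq Y(p)$ for all $p \geq \sigma_j$. In the second argument, $B_T - B_S$ is nondecreasing and $B_S$ is concave. Therefore, for $p \geq \sigma_j$,
\begin{align*}
B_T(p, Y'(p) + \epsilon) - B_T(p, Y'(p)) \geq B_S(p, Y(p)) - B_S(p, Y(p) - \epsilon).
\end{align*}
Convexity gives $C_j(x_j' + \epsilon) - C_j(x_j') \leq C_j(x_j) - C_j(x_j - \epsilon)$, and supply at $p < \sigma_j$ does not depend on the production of $j$. Writing $\mathbf{e}_j$ for the $j$th unit vector, we obtain
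\begin{align*}
F_T(t, \mathbf{x}' + \epsilon \mathbf{e}_j) - F_T(t, \mathbf{x}') \geq F_S(t, \mathbf{x}) - F_S(t, \mathbf{x} - \epsilon \mathbf{e}_j) \geq 0.
\end{align*}
So $\mathbf{x}' + \epsilon \mathbf{e}_j$ is a maximizer for $T$ with total above $X_T(t)$, a contradiction.
\end{IEEEproof}

The credits \eqref{eq:pi} may add up to as much as twice the available surplus. We therefore pay a fraction of them and distribute the remainder according to the core rule $\xi$. In the formulas below, all shares are taken to be zero when $w(S) = 0$, in which case the credits vanish too.

\begin{proposition} \label{prop:rule}
The following hold in every network.\\
(i) For each $\alpha \in [0, 1/2]$,
\begin{align*}
\psi_i^{\alpha}(S) \triangleq \alpha \pi_i(S) + \Big( 1 - \alpha \frac{\tilde{w}(S)}{w(S)} \Big) \xi_i(S)
\end{align*}
is an $\alpha$-monotonic and $(1-\alpha)$-stable division rule.\\
(ii) The division rule $\hat{\psi}_i(S) \triangleq \pi_i(S) w(S) / \tilde{w}(S)$ satisfies $\hat{\psi}_i(T) \geq \hat{\psi}_i(S)/2$ whenever $i \in S \subseteq T$.\\
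(iii) If all peers have the same upload cost, then $\hat{\psi}$ is 1-monotonic and 1-stable.
\end{proposition}

\begin{IEEEproof}
(i) By Proposition \ref{prop:relax}, the coefficient of $\xi_i(S)$ is at least $1 - 2\alpha \geq 0$. By Proposition \ref{prop:pi}(i), the shares sum to $w(S)$. For $i \in S \subseteq T$, Proposition \ref{prop:pi}(ii) gives
\begin{align*}
\psi_i^{\alpha}(T) \geq \alpha \pi_i(S) + (1 - 2\alpha) \xi_i(T).
\end{align*}
Dropping the last term shows that the secured shares of $S$ sum to at least $\alpha \tilde{w}(S) \geq \alpha w(S)$. Keeping it and using Proposition \ref{prop:dual}, we get $\sum_{i \in S} \psi_i^{\alpha}(T) \geq \alpha w(S) + (1 - 2\alpha) w(S)$.

(ii) We have $\hat{\psi}_i(T) \geq \pi_i(T)/2 \geq \pi_i(S)/2 \geq \hat{\psi}_i(S)/2$.

(iii) In this case $\tilde{w} = w$, so $\hat{\psi} = \pi$.
\end{IEEEproof}

\emph{Remark.} These rules use only the utility functions of the peers that are present, so the designer need not know who may arrive later. For identical peers, $\hat{\psi}$ is the equal split of \cite{park}.

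\section{Limits of Division Rules}

We now show that Proposition \ref{prop:rule} is tight, even for a designer who knows all potential peers in advance. In the examples from here on, $\delta_i = 1$ and
\begin{align} \label{eq:box}
f_i(c) = b_i \min\{c, q_i\}, \qquad 0 \leq b_i \leq \kappa_i.
\end{align}
We write $\tau_j \triangleq 1 + \sigma_j$ for the total cost of transferring a unit from peer $j$. A peer on its own obtains nothing, so $w = v$. By Proposition \ref{prop:dual}, $w(S)$ is the minimum over feasible prices of
\begin{align} \label{eq:boxdual}
\sum_{i \in S} q_i [b_i - \lambda_i]^+.
\end{align}

A \emph{three-type network} has integer parameters $n \geq 3$ and $k \geq Q \geq 1$, a margin $h \in (0,1]$, and a production cost $\kappa$ common to all peers. We require
\begin{align} \label{eq:param}
b \triangleq \kappa - (n-1)h > 2 \quad \textrm{and} \quad (1-h)k + 2n \leq \kappa.
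\end{align}
Its peers are the following.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
Type & Number & $b_i$ & $q_i$ & $\tau_i$ \\
\hline \hline
Source (peer 0) & $1$ & $0$ & $1$ & $b - 1$ \\
Small & $k$ & $b$ & $1$ & $b$ \\
Large & $n$ & $b + h$ & $Q$ & $b + h$ \\
\hline
\end{tabular}
\end{center}
Every transfer is cheaper than production. A small peer can use its unit of demand in one of two ways. It can download from the source, gaining 1 toward the production cost of the source. Alternatively, it can produce for itself and supply the large peers, which gains $h$ when all of them are present.

\begin{proposition} \label{prop:three}
Let $R$ be a coalition with $r$ small peers and $g$ large peers in a three-type network.\\
(i) If $0 \in R$, then $w(R) \geq r - \kappa$.\\
(ii) If $g = n$, then $w(R) \geq h \min\{r, Q\}$.\\
(iii) In all cases, $w(R) \leq hr$.\\
(iv) If $0 \notin R$, then $w(R) \leq hQ$.\\
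(v) If $g < n$ and $r + 2n \leq \kappa$, then $w(R) = 0$.
\end{proposition}

\begin{IEEEproof}
For (i), the source produces one unit and the small peers download it. For (ii), each of $\min\{r,Q\}$ small peers produces one unit and all large peers download these units. Each unit yields $b - \kappa + nh = h$.

For the upper bounds, give price $0$ to the source, $\mu \in [b-1, b]$ to small peers, and $\nu \in [b, b+h]$ to large peers. The constraint of a large peer is $\nu \leq \kappa$, which holds. The constraints of a small peer and of the source are, respectively,
\begin{align*}
\mu + g(\nu - b) \leq b + (n-1)h \quad \textrm{and} \quad r(\mu - b + 1) + g(\nu - b + 1) \leq \kappa.
\end{align*}
For (iii), take $(\mu,\nu) = (b-h, b+h)$. Both constraints hold, the second by \eqref{eq:param}, and \eqref{eq:boxdual} equals $hr$. For (iv), take $(\mu,\nu) = (b, b + h - h/n)$. The first constraint holds, the second is absent, and \eqref{eq:boxdual} equals $gQh/n \leq hQ$. For (v), take $(\mu,\nu) = (b, b+h)$. Both constraints hold by hypothesis, and \eqref{eq:boxdual} is zero.
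\end{IEEEproof}

\begin{proposition} \label{prop:main}
(i) For each integer $m \geq 1$, there is a network of $m^2 + 4$ peers, with common production and download costs, in which every $\alpha$-monotonic and $\beta$-stable division rule satisfies $\alpha + \beta \leq 1 + 7/m$.\\
(ii) Let $\alpha, \beta \in [0,1]$. Every network has an $\alpha$-monotonic and $\beta$-stable division rule if and only if $\alpha \leq 1/2$ and $\alpha + \beta \leq 1$.
\end{proposition}

\begin{IEEEproof}
(i) Take the three-type network with $n = 3$, $h = 1$, $\kappa = 6$, $Q = m$, and $k = m^2$, which satisfies \eqref{eq:param}. Let $L$ be the set of large peers. Partition the set $J$ of small peers into groups $J_1, \ldots, J_m$ of size $m$. By Proposition \ref{prop:three}(iv),
\begin{align*}
\sum_{a=1}^{m} \sum_{i \in J_a} \underline{\psi}_i(L \cup J_a) \leq \sum_{i \in J} \psi_i(L \cup J) \leq w(L \cup J) \leq m.
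\end{align*}
Hence, for some $a$, the secured shares of $J_a$ in $L \cup J_a$ sum to at most 1. Proposition \ref{prop:three}(ii) gives $w(L \cup J_a) \geq m$, so the secured shares of $L$ in $L \cup J_a$ sum to at least $\alpha m - 1$.

Now let the source arrive, and put $T = L \cup J_a \cup \{0\}$. The large peers receive at least $\alpha m - 1$ in $T$. By stability and Proposition \ref{prop:three}(i), the remaining peers receive at least $\beta(m - 6)$. Since $w(T) \leq m$ by Proposition \ref{prop:three}(iii), we have $\alpha m - 1 + \beta(m-6) \leq m$, which implies the bound.

(ii) Sufficiency is Proposition \ref{prop:rule}(i). For necessity, letting $m \to \infty$ in (i) gives $\alpha + \beta \leq 1$. An $\alpha$-monotonic rule is also $\alpha$-stable, so the same argument gives $2\alpha \leq 1$.
\end{IEEEproof}

In the network above, a rule that always selects from the core is at most $(7/m)$-monotonic. The factor $1/2$ in Proposition \ref{prop:rule}(ii) is also optimal, because a rule under which each peer keeps a fraction $\alpha$ of its share is $\alpha$-monotonic. Neither conclusion depends on extreme costs, as the upload costs in the example are 2, 3, and 4 for every $m$.

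\section{The Shapley Value}

Let the members of $T$ arrive in a uniformly random order, and call the resulting increase in $w$ the \emph{contribution} of each arriving peer. The Shapley value $\phi_i(T)$ is the expected contribution of peer $i$. It is the division that \cite{park} singles out as both fair and stable. We first record what it still guarantees. Part (i) below is an elementary fact about any nonnegative game whose subgames have nonempty cores.

\begin{proposition} \label{prop:shpos}
(i) In every network, $\sum_{i \in S} \phi_i(T) \geq w(S)/|S|$ for all nonempty $S \subseteq T$. In particular, $\phi$ is $(1/N)$-stable.\\
(ii) If all peers have the same upload cost, then $\phi$ is $(1/2)$-stable.
\end{proposition}

The constant guarantee in (ii) disappears when upload costs differ, even by a small percentage.

\begin{proposition} \label{prop:sheps}
For every $\epsilon > 0$, there is a network with common production and download costs, upload costs within a factor $1 + \epsilon$ of one another, and $w(\mathcal{N}) > 0$, in which some coalition $S$ satisfies
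\begin{align*}
w(S) > (1 - \epsilon) w(\mathcal{N}) \quad \textrm{and} \quad \sum_{i \in S} \phi_i(\mathcal{N}) < \epsilon \, w(\mathcal{N}).
\end{align*}
\end{proposition}

\begin{IEEEproof}
For large $n$, take the three-type network with
\begin{align*}
k = n^4, \quad \kappa = k - n^2, \quad h = (n^2 + 2n)/k, \quad Q = k - \lceil 2n^3 \ln n \rceil.
\end{align*}
Then \eqref{eq:param} holds, and the upload costs lie in $[b-2, b]$ with $b \to \infty$. Let $S$ consist of the source and the small peers. Proposition \ref{prop:three}(i) and (iii) give $n^2 \leq w(S) \leq w(\mathcal{N}) \leq hk = n^2 + 2n$.

Let $Z$ be the number of small peers that arrive after the last large peer. Suppose that $n^2 + 2n \leq Z \leq k - Q$. By Proposition \ref{prop:three}(v) and (ii), the surplus is zero just before the last large peer arrives and at least $hQ$ just after.

To bound the probability of the other cases, consider the order of the small and large peers alone. If $Z < n^2 + 2n$, one of the last $n^2 + 2n$ is large, which has probability at most $(n^2 + 2n)n/k \leq 2/n$. If $Z > k - Q$, the last $k - Q$ are all small, which has probability at most
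\begin{align*}
\Big( 1 - \frac{n}{k+n} \Big)^{k-Q} \leq \exp\Big( -\frac{n(k-Q)}{2k} \Big) \leq \frac{1}{n}.
\end{align*}
Contributions are nonnegative, so the large peers receive at least $(1 - 3/n)hQ$. This leaves $S$ with at most $h(k - Q) + 3hk/n = O(n \log n)$, which is negligible compared with $n^2$.
\end{IEEEproof}

Here $S$ can create almost the whole surplus, but only after nearly all its members have arrived. The large peers complete a competing use of the same demand slightly earlier and receive the credit. Controlling this timing more finely, by a second stage of crowding out, nearly matches Proposition \ref{prop:shpos}(i).

\begin{proposition} \label{prop:shrate}
There is a constant $C$ such that, for every sufficiently large $N$, some network of $N$ peers has a coalition $S$ with $w(S) > 0$ and
\begin{align*}
\sum_{i \in S} \phi_i(\mathcal{N}) \leq C \, \frac{(\log N)^2}{N} \, w(S).
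\end{align*}
\end{proposition}

\emph{Remark.} Unlike in Proposition \ref{prop:sheps}, production costs differ in this construction, and $w(S)$ is a small part of $w(\mathcal{N})$.

\section{Numerical Illustration}

Consider the network of Proposition \ref{prop:main}(i) with $m = 57$. Let $T$ consist of the source, 57 small peers, and the three large peers. The surplus of $T$ is 57. It is also 57 without the source, and it is 51 without the large peers.

A small peer demands one unit at $p < 3$, and a large peer demands 57 units at $p < 4$. As the cap $t$ rises, one unit from the source becomes worthwhile when $60(t-2) = 6$, that is, at $t = 2.1$. Production by small peers, whose first unit has $C_i(1) = 2$, becomes worthwhile when $3(t-3) = 2$. Thus $X_T(t)$ jumps from 0 to 1 at $t = 2.1$ and from 1 to 57 at $t = 11/3$. By \eqref{eq:pi}, the small peers are credited with 51.3 in total and the large peers with 61.7. The relaxed surplus is 113, almost twice $w(T)$.

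Table II shows the rules $\psi^{\alpha}$ when $\xi(T)$ is computed from the prices in the proof of Proposition \ref{prop:three}(iii), which give 1 to each small peer. The large peers receive slightly more than $57\alpha$, which is the amount secured by their credits before the source arrived. The other peers receive slightly more than the $51(1-\alpha)$ that stability requires.

\begin{table}
\caption{Division of $w(T) = 57$ under the rules $\psi^{\alpha}$.}
\centering
\begin{tabular}{|c||c|c||c|c|}
\hline
$\alpha$ & Large peers & $57\alpha$ & Source and small peers & $51(1-\alpha)$ \\
\hline \hline
$0$ & $0$ & $0$ & $57$ & $51$ \\
$0.2$ & $12.34$ & $11.4$ & $44.66$ & $40.8$ \\
$0.5$ & $30.85$ & $28.5$ & $26.15$ & $25.5$ \\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}

We have determined how far the stability and monotonicity enjoyed by identical peers in \cite{park} extend to heterogeneous peers. On a completely connected network with linear costs, both can be retained in full if upload costs agree, even though convexity may fail. Without that condition, the best general guarantees are exactly $\alpha \leq 1/2$ and $\alpha + \beta \leq 1$. Explicit rules attain them, whereas the Shapley value offers no constant guarantee of either kind.

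Several questions remain open. Our two bounds on the worst-case stability of the Shapley value differ by a factor of order $(\log N)^2$, and we do not claim that the constant in Proposition \ref{prop:shpos}(ii) is tight. For $\beta > 1/2$, our rules secure a fraction of the total surplus, and we do not know whether a constant fraction of each individual share can be secured as well. Finally, Proposition \ref{prop:pi} uses the fact that all peers rank uploaders in the same order, so incomplete topologies and link-dependent costs will require other arguments.

\appendices

\section{Regular Benefit Functions}

Every benefit function in our examples has the form $f(c) = b \min\{c,q\}$ with $b \geq 0$. For $\epsilon > 0$, replace it by
\begin{align*}
f^{\epsilon}(c) = b \epsilon \ln \frac{1 + e^{-q/\epsilon}}{e^{-c/\epsilon} + e^{-q/\epsilon}} + \epsilon \big( 1 - e^{-c/\epsilon^2} \big).
\end{align*}
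This function is smooth and vanishes at zero. Its derivative is positive, is finite and at least $1/\epsilon$ at zero, and tends to zero. Its second derivative is negative. Hence it is regular for small $\epsilon$. Moreover, $|f^{\epsilon} - f| \leq (b+1)\epsilon$ everywhere. For a fixed network and any $\eta > 0$, we can therefore make all benefit functions regular while changing every $w(S)$ by at most $\eta$.

The Shapley value is linear in $w$. Thus Propositions \ref{prop:convex}(ii), \ref{prop:sheps}, and \ref{prop:shrate} hold with regular benefit functions, the last with a larger $C$. The proof of Proposition \ref{prop:main}(i) uses four bounds on $w$, and weakening each by $\eta$ gives $\alpha + \beta \leq 1 + (7 + 4\eta)/m$. So Proposition \ref{prop:main}(i) holds with 8 in place of 7, and Proposition \ref{prop:main}(ii) holds unchanged.

\section{Proofs of Propositions}

\noindent \textbf{Proof of Proposition \ref{prop:relax}.} (i) Define
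\begin{align*}
\bar{f}_i(c) \triangleq \max_{e \geq 0} \{ f_i(c + e) - \kappa_i e \} - f_i^*(\kappa_i) = \int_0^c \min\{f_i'(s), \kappa_i\} \, ds.
\end{align*}
The largest total utility of $S$ under the benefit functions $\bar{f}_i$ is $w(S)$. It is at least $w(S)$ because $e = 0$ is allowed, and at most $w(S)$ because peer $i$ can produce the extra amount $e$ without sharing it.

By Fubini's theorem, $\bar{f}_i(c) = \int_{-\delta_i}^{\infty} \min\{D_i(p), c\} \, dp$. Fix a plan, and charge both costs of each transfer to the downloader. The downloads of different peers can then be optimized separately. With $c_i = x_i + d_i$,
\begin{align*}
\bar{f}_i(c_i) - \sum_{j \neq i} (\delta_i + \sigma_j) z_{ij} = \int_{-\delta_i}^{\infty} I(p) \, dp, \quad \textrm{where } I(p) \triangleq \min\{D_i(p), c_i\} - \sum_{j \neq i : \sigma_j > p} z_{ij}.
\end{align*}
Let $A(p) \triangleq x_i + \sum_{j \neq i : \sigma_j \leq p} x_j$. Since $z_{ij} \leq x_j$, we have $I(p) \leq \min\{D_i(p), A(p)\}$.

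A greedy choice attains this bound for all $p$. Let peer $i$ visit the other peers in order of increasing upload cost and take $\min\{x_j, [D_i(\sigma_j) - c]^+\}$ from peer $j$, where $c$ is its consumption so far, starting from $x_i$. Suppose that it takes something from a peer with $\sigma_j > p$. Then it has exhausted all earlier peers and $c_i \leq D_i(p)$, so $I(p) = A(p)$. Otherwise $I(p) = \min\{D_i(p), c_i\}$. In that case either $c_i = A(p)$, or some peer with $\sigma_j \leq p$ is not exhausted and $c_i \geq D_i(\sigma_j) \geq D_i(p)$. The bound is attained in each case.

Finally, $A(p) = x_i + Y(p)$ for $p < \sigma_i$ and $A(p) = Y(p)$ for $p \geq \sigma_i$, which gives \eqref{eq:rep}.

(ii) The objective in \eqref{eq:relax} is obtained from \eqref{eq:rep} by replacing $\min\{D, x + Y\}$ with $\min\{D,x\} + \min\{D,Y\}$ in the first integral. For nonnegative numbers,
\begin{align*}
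\min\{D, x + Y\} \leq \min\{D,x\} + \min\{D,Y\} \leq 2 \min\{D, (x+Y)/2\}.
\end{align*}
The first inequality gives $w(S) \leq \tilde{w}(S)$. The second, together with $\min\{D,Y\} \leq 2\min\{D, Y/2\}$ and the linearity of production costs, shows that the relaxed objective at $\mathbf{x}$ is at most twice \eqref{eq:rep} at $\mathbf{x}/2$. Hence $\tilde{w}(S) \leq 2w(S)$. If upload costs agree, then $Y(p) = 0$ for $p < \sigma_i$, and the two objectives coincide.\hfill$\blacksquare$

\bigskip
\noindent \textbf{Proof of Proposition \ref{prop:shpos}.} (i) Let $i$ be the last member of $S$ to arrive, and let $R$ be the set of peers present just after its arrival. Given $R$, peer $i$ is uniformly distributed on $S$. By Proposition \ref{prop:dual}, $w(R) - w(R \setminus \{i\}) \geq \xi_i(R)$, and the average of $\xi_i(R)$ over $i \in S$ is at least $w(S)/|S|$. The other members of $S$ make nonnegative contributions.

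(ii) Fix $S \subseteq T$, and write $G_A \triangleq \sum_{i \in A} G_i$. For nonempty $R$, let $C_R(X)$ be the minimum of $\sum_{j \in R} C_j(x_j)$ over plans for $R$ with total $X$. This is a convex function, and $w(R) = \max (G_R - C_R)$ by \eqref{eq:common}. Define an auxiliary game by $\omega(R) \triangleq \max (G_{R \cap S} - C_R)$ and $\omega(\emptyset) = 0$. Let $\partial_i \omega(R) \triangleq \omega(R) - \omega(R \setminus \{i\})$, and define $\partial_i w(R)$ in the same way. We establish three inequalities.

First, $\partial_i w(R) \geq \partial_i \omega(R)$ for $i \in R \cap S$. The two sides agree if $R = \{i\}$. Otherwise, let $P = R \setminus \{i\}$. The function
\begin{align*}
C_P(X) - C_R(X) = \max_{0 \leq x \leq X} \{ C_P(X) - C_P(X - x) - C_i(x) \}
\end{align*}
is nondecreasing because $C_P$ is convex. The claim is then \eqref{eq:super} with $\Phi = G_{P \cap S} - C_P$, $H_1 = G_i + C_P - C_R$, and $H_2 = G_{R \setminus S}$.

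Second, $\sum_{i \in R \cap S} \partial_i \omega(R) \geq \omega(R)$. Let $V(A) \triangleq \max(G_A - C_R)$ for $A \subseteq R \cap S$. Then $V(\emptyset) = 0$, and $V$ is a convex game by \eqref{eq:super}. Hence the differences $V(R \cap S) - V((R \cap S) \setminus \{i\})$ sum to at least $V(R \cap S) = \omega(R)$. Each is at most $\partial_i \omega(R)$, since $\omega(R \setminus \{i\}) \leq V((R \cap S) \setminus \{i\})$.

Third, $\sum_{j \in R \setminus S} \partial_j \omega(R) \leq \omega(R)$. Take a plan with total $X$ that attains $\omega(R)$, and for $j \in R$ let
\begin{align*}
e_j \triangleq G_{R \cap S}(X) - G_{R \cap S}(X - x_j) - C_j(x_j).
\end{align*}
Optimality gives $e_j \geq 0$. Since $G_{R \cap S}$ is concave and vanishes at zero, $\sum_{j \in R} e_j \leq \omega(R)$. For $j \notin S$, deleting $x_j$ from the plan shows that $\partial_j \omega(R) \leq e_j$.

The Shapley value of peer $i$ in $\omega$ is a sum of the terms $\partial_i \omega(R)$, with positive weights that depend only on $|R|$. By the second and third inequalities, $S$ receives at least as much as $T \setminus S$ in $\omega$, and hence at least $\omega(T)/2 \geq w(S)/2$. By the first inequality, it receives no less in $w$.\hfill$\blacksquare$

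\bigskip
\noindent \textbf{Proof of Proposition \ref{prop:shrate}.} For $n \geq 10$, put
\begin{align*}
k = 2^n, \quad h = 6n/k, \quad Q = k - 36n, \quad K = k - 18n + 1,
\end{align*}
so that $nh \leq 1$ and $Q \geq 1$. Consider the following peers of the form \eqref{eq:box}.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Type & Number & $b_i$ & $q_i$ & $\tau_i$ & $\kappa_i$ \\
\hline \hline
Source (peer 0) & $1$ & $0$ & $1$ & $2$ & $k - n$ \\
Small & $k$ & $3$ & $1$ & $4$ & $n + 3 - h$ \\
Timer & $k$ & $2$ & $Q$ & $3$ & $2n + 2$ \\
Medium & $n$ & $3 + h$ & $KQ$ & $4$ & $n + 3$ \\
Large & $n$ & $5$ & $(K+1)Q$ & $5$ & $6$ \\
\hline
\end{tabular}
\end{center}
The idea is that the medium peers keep the large peers satiated until the $K$th timer crowds out their production. Only then does the production of small peers become useful, and by that time there are enough of them.

Let $S$ consist of the source and the small peers. Delivering one unit from the source to all small peers shows that $w(S) \geq n$. For a coalition $R$, let $r$, $\ell$, $m$, and $g$ be its numbers of small, timer, medium, and large peers, and let
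\begin{align*}
\Delta(R) \triangleq w(R) - w(R \setminus S).
\end{align*}
A member of $S$ makes the same contribution to $\Delta$ as to $w$.

We obtain upper bounds by extending optimal prices of a coalition to additional peers. In \eqref{eq:boxdual}, optimal prices can always be chosen with $\lambda_i \leq b_i$. The peers outside $S$ then add at most $5n$ to the constraint of the source, and at most $g \leq n$ to the constraint of a small peer. We need five facts.

\emph{(a) If $r \leq k - 6n$, then $w(R) = w(R \setminus \{0\})$.} Give the source price 0. Its constraint holds because $r + 5n \leq k - n$.

\emph{(b) A small peer contributes at most 1, and at most $h$ if the source is absent.} Give it price 2 in general, and price $3 - h$ if the source is absent. Its own constraint holds. Its price is at most the $\tau_j$ of every peer present, so the other constraints are unchanged.

\emph{(c) For every $R$, $0 \leq \Delta(R) \leq hk = 6n$.} Extend optimal prices of $R \setminus S$ by giving $3 - h$ to the small peers and 0 to the source. The constraint of the source holds because $k(1-h) + 5n = k - n$, and the others hold as in (b).

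For the remaining two facts, suppose that $g = n$, and consider allocations in which no peer consumes more than $q_i$. A unit produced by a small or medium peer and delivered to all large peers yields $b_i - \kappa_i + n = h$. A unit produced by a timer and delivered to all medium and large peers yields $2 - (2n+2) + mh + 2n = mh$.

\emph{(d) Let $r \leq k - 6n$. If $g < n$, or if $g = n$, $m \geq 2$, and $\ell < K$, then $\Delta(R) = 0$.} By (a), we may remove the source. It suffices to find optimal prices of $R \setminus S$ at which the large peers add at most $n - h$ to the constraint of a small peer, because the small peers can then be given price 3. This is automatic if $g < n$.

In the other case, give prices $2 - (m-1)h$, $3 + h$, and $5 - h/n$ to the timer, medium, and large peers. The constraints of the timer and medium peers hold with equality, and those of the large peers hold strictly. The value of \eqref{eq:boxdual} is $hQ[K + 1 + (m-1)\ell]$. To see that these prices are optimal, let each timer produce $Q$, and let two medium peers produce $(K + 1 - \ell)Q/2$ each, with deliveries as above. Since $\ell < K$, no medium peer consumes more than $KQ$. This allocation yields $mh\ell Q + h(K + 1 - \ell)Q$, which is the same value.

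\emph{(e) If $g = n$, $\ell \geq K$, and $r \geq Q$, then $\Delta(R) \geq hQ$.} The prices 2, 3, and 5 for the timer, medium, and large peers are feasible, so $w(R \setminus S) \leq mhKQ$. In $R$, let $K$ timers produce $Q$ each and $Q$ small peers produce one unit each. This yields $mhKQ + hQ$.

Call an order of arrival \emph{typical} if
\begin{enumerate}
\item at least two medium peers precede the last large peer;
\item at least $6n$ small peers follow the last large peer; and
\item between $6n$ and $36n$ small peers follow the $K$th timer.
\end{enumerate}
The first condition fails with probability $(n+1)/\binom{2n}{n}$. The second fails with probability at most $6n^2/k$, as in the proof of Proposition \ref{prop:sheps}. For the third, we use Hoeffding's inequality for sampling without replacement \cite{hoeffding}: the number of marked items in a sample of size $s$ deviates from its mean by at least $a$ in a given direction with probability at most $\exp(-2a^2/s)$.

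Consider the order of the $2k$ small and timer peers alone, in which the $K$th timer is the $18n$th timer from the end. If fewer than $6n$ small peers follow it, the last $24n$ peers include at least $18n$ timers, against a mean of $12n$. If more than $36n$ follow it, the last $54n$ peers include fewer than $18n$ timers, against a mean of $27n$. Each event has probability at most $e^{-3n}$. Altogether, an order is atypical with probability $O(n^2/k)$.

In a typical order, consider the later of two arrivals, that of the last large peer and that of the $K$th timer. Before it, (d) applies, so members of $S$ contribute nothing. From then on, (c) and (e) give $hQ \leq \Delta \leq hk$. At most $36n + 1$ members of $S$ are still to arrive, and each contributes at most $h(k - Q) = 216n^2/k$. Their total contribution is $O(n^3/k)$.

In any order, each of the first $k - 6n$ small peers contributes at most $h$, by (a) and (b). Each of the last $6n$ contributes at most 1 by (b), and the source contributes at most $6n$ by (c). The total is at most $18n$. Combining the two cases,
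\begin{align*}
\sum_{i \in S} \phi_i(\mathcal{N}) = O(n^3/k) = O(n^2/k) \, w(S).
\end{align*}

For a given $N$, choose the largest $n$ with $2k + 2n + 1 \leq N$, so that $k = \Theta(N)$. Add peers with $b_i = 0$, $q_i = 1$, $\tau_i = 5$, and $\kappa_i = 6$ until there are $N$ in total. Giving them price 0 shows that they never change the surplus, so they do not change the Shapley value of any other peer.\hfill$\blacksquare$

\end{document}
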